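# The complexity of locating a separable convex optimum under convex polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The successive piecewise linear approximation algorithm of [9, 10] finds a point within $\varepsilon$ of an optimal solution of a linearly constrained separable convex program, in a time independent of the objective. We extend this guarantee to bounded, feasible programs that also have $k$ globally convex polynomial constraints. The objective is accessed only by exact evaluations, and no constraint qualification is assumed. The number of arithmetic operations is polynomial in the input length, in $\log(1/\varepsilon)$, and in a parameter $P$ that is at most the product of the degrees of the nonlinear constraints. For any even degrees, $\Omega(P\log(1/\varepsilon))$ evaluations are necessary in the worst case, so a factor $2^k$ is unavoidable for quadratic constraints. With one second-order cone constraint, no bound independent of the objective exists. If the right-hand sides of the nonlinear constraints may be moved by $\varepsilon$, any number of convex quadratic constraints can be handled in polynomial time.

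## 0. Introduction

This paper concerns the problem

$$
\text{(RP)}\qquad \min\Big\{F(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ Ax\ge b,\ \ g_j(x)\le 0,\ j=1,\dots,k\Big\}.
$$

The $f_i:\mathbb R\to\mathbb R$ are arbitrary convex functions. The matrix $A$ and the vector $b$ are integral, and the $g_j$ are polynomials with integer coefficients that are convex on $\mathbb R^n$. We assume that (RP) is feasible and that the linear constraints include bounds on all variables. The task is to find a point within distance $\varepsilon$ of an optimal solution, with an effort that does not depend on the $f_i$. A small gap in objective value does not suffice, since $F$ may be arbitrarily flat.

For $k=0$, Hochbaum and Shanthikumar [10] solved this problem in time polynomial in the dimensions, the largest subdeterminant of $A$, and the number of bits of accuracy. Their result is theorem 1.1 of Hochbaum and Seshadri [9], who developed a practical version of the method. Chubanov [1] gave a polynomial algorithm for arbitrary linear constraints, with accuracy measured in objective value. Cui, Li and Miao [3] solve the linearly constrained problem exactly when the $f_i$ are quadratic, with an operation count independent of the objective. Hochbaum [8] obtained accuracy in the solution space for a knapsack problem with one convex packing constraint. We know of no objective-independent bound for a general linear system together with even one convex quadratic constraint.

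We give such a bound for all of (RP). It is polynomial for a fixed number of convex polynomial constraints, and for $O(\log n)$ constraints of bounded degree. It is also polynomial for any number of constraints each of which has a positive definite Hessian at some point. In general it is exponential in $k$, and we prove that this is inherent. The case $k=0$ is included, with the subdeterminant entering only through its logarithm, but our subject is the nonlinear case.

The main tool is a proximity theorem with a sharp Hölder exponent and a constant that is the same for all separable convex objectives. Exponents of this type are familiar from error bounds for convex inequalities: see Wang and Pang [16] for quadratics, and [5, 12] for polynomials. Applied to an optimal set, those bounds need a polynomial objective and give constants that depend on it.

Several ingredients come from earlier work. The proximity proof builds on the cone decomposition of [2] and the exchange argument of [10]. Our description of a single convex polynomial is a variant of the structure theorem of Slot, Steurer and Wiedmer [14]. Fixing one linear form at a time follows Tardos [15]. The lower bounds combine a nested interval construction in the manner of [11] with the chain of repeated powers that is standard in work on error bounds.

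Section 1 sets the terminology and states the results. Section 2 treats one convex polynomial, and section 3 proves the proximity theorem. The algorithm is described in section 4 and analyzed in section 5. Section 6 gives the lower bounds, and section 7 closes with some remarks.

## 1. Terminology and statement of the results

We write $\|\cdot\|$ for the maximum norm and $e$ for the vector of ones. The system $Ax\ge b$ includes $-B\le x_i\le B$ for all $i$, with $B\ge1$ an integer. The degree of $g_j$ is $p_j\ge2$, and $p=\max_j p_j$, with $p=1$ if $k=0$. Let $L$ be the encoding length of the constraints, with coefficients in binary and the exponents of monomials in unary.

An *evaluation* returns the exact value of one $f_i$ at a rational point. Arithmetic operations and comparisons have unit cost. For $\delta>0$, $f^\delta$ is the piecewise linear interpolant of $f$ at the integer multiples of $\delta$, and $F^\delta(x)=\sum_i f_i^\delta(x_i)$. In the algorithms we may take $\varepsilon\in(0,1)$ to be a power of 2.

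A point $\hat x$ is *$\varepsilon$-accurate* if $A\hat x\ge b$ and $\|\hat x-x^*\|\le\varepsilon$ for some optimal solution $x^*$. For $k=0$ this is the definition of [9]. We do not require $g_j(\hat x)\le0$, because the feasible set may have no rational point [14]. Exact feasibility is restored in section 7 when a strictly feasible point is known.

Let $N_j=\{w\mid \nabla^2g_j(x)w=0\text{ for all }x\}$. A sequence of indices $j_1,\dots,j_h$ is a *chain* if

$$
\mathbb R^n\supsetneq N_{j_1}\supsetneq N_{j_1}\cap N_{j_2}\supsetneq\dots\supsetneq N_{j_1}\cap\dots\cap N_{j_h}.
$$

Throughout, $P\ge1$ is a given integer that bounds $p_{j_1}\cdots p_{j_h}$ for every chain. Both $p_1\cdots p_k$ and $p^n$ are valid choices. If each $g_j$ has a positive definite Hessian somewhere, then all $N_j=\{0\}$ and $P=p$ is valid.

**THEOREM 1.1**

There is a deterministic algorithm that finds an $\varepsilon$-accurate solution of any feasible problem (RP) in a number of operations polynomial in $L$, $P$ and $\log(1/\varepsilon)$. It makes

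$$
O\big(n^4(\log B+pP\log(\Gamma/\varepsilon))\big)
$$

evaluations, where $\Gamma$ depends only on the constraints and $\log\Gamma$ is polynomial in $L$. Neither bound depends on the $f_i$.

The dependence on $P$ disappears for a large class of constraints if their right-hand sides may be perturbed.

**THEOREM 1.2**

Let (RP) be feasible, with each $g_j$ given as $\sum_h\psi_{jh}(c_h^Tx)$, where the $c_h$ are integer vectors and the $\psi_{jh}$ are convex univariate polynomials with rational coefficients. In a number of evaluations and operations polynomial in the input length and $\log(1/\varepsilon)$, one can find a point that is $\varepsilon$-accurate for the problem with constraints $Ax\ge b$, $g_j(x)\le r_j$, for some real vector $r$ with $\|r\|\le\varepsilon$.

Symmetric Gaussian elimination puts any convex quadratic in the form required by theorem 1.2.

The lower bounds hold for randomized algorithms that succeed with probability at least $2/3$, even if each evaluation also returns both one-sided derivatives.

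**THEOREM 1.3**

(a) Let $k\ge1$ and $\nu\ge1$, and let $p_1,\dots,p_k\ge2$ be even, with product $P$. There is a constraint system with these degrees, $n=k+2\nu$ variables and coefficients in $\{0,\pm1\}$ on which finding an $\varepsilon$-accurate solution takes $\Omega(\nu P\log(1/\varepsilon))$ evaluations in the worst case, for every $\varepsilon\le1/64$.

(b) There is a subset of $\mathbb R^4$, defined by bounds and one second-order cone constraint, on which no number of evaluations independent of the objective suffices to locate an optimal solution within $1/3$.

Thus, for small $\varepsilon$, the number of evaluations in theorem 1.1 is optimal on the systems of part (a) up to a factor polynomial in $n$ and $p$.

## 2. The curvature of a convex polynomial

Let $X=[-B-1,B+1]^n$.

**LEMMA 2.1**

For each $j$, one can compute in time polynomial in $L$ an integer matrix $C_j$ with kernel $N_j$, an integer vector $l_j$, and an integer $\Lambda\ge1$ such that, for $x,y\in X$ and $w\in\mathbb R^n$,

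$$
|(\nabla g_j(x)-l_j)^Tw|\le\Lambda\|C_jw\|, \tag{2.2}
$$

$$
\frac{g_j(x)+g_j(y)}2-g_j\Big(\frac{x+y}2\Big)\ge\Big(\frac{\|C_j(x-y)\|}{\Lambda}\Big)^{p_j}. \tag{2.3}
$$

*Proof*

We drop the index $j$. Compute $E=\int_{[0,1]^n}\nabla^2g(z)\,dz$ monomial by monomial. Let $C$ be $E$ times a common denominator of its entries, and let $l=\nabla g(0)$.

Clearly $N\subseteq\ker C$. If $Cw=0$, the nonnegative polynomial $w^T\nabla^2g(z)w$ has integral zero, so it vanishes identically. Since the Hessian is positive semidefinite, $w\in N$. It also follows that $\nabla g(z)^Tw=l^Tw$ for all $z$.

For an arbitrary $w$, Cramer's rule gives $w'$ with $Cw'=Cw$ and $\|w'\|\le n\Delta_C\|Cw\|$, where $\Delta_C$ bounds the subdeterminants of $C$. Replacing $w$ by $w'$ does not change the left side of (2.2). Hence (2.2) holds with a constant of polynomial length.

For (2.3) we use two classical facts. A polynomial of degree at most $p$ that is bounded by 1 in absolute value on $[-1,1]$ is bounded by $(2T)^p$ on $[-T,T]$ for $T\ge1$ (Chebyshev). Its derivative is bounded by $p^2$ on $[-1,1]$ (Markov).

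Put $\bar x=(x+y)/2$, $v=(x-y)/2$ and
$$R(z)=g(\bar x+z)-g(\bar x)-\nabla g(\bar x)^Tz.$$
Then $R$ is convex and nonnegative, and the left side of (2.3) is $\omega=(R(v)+R(-v))/2$. By bounding monomials, we find $W\ge2$ of polynomial length with $R(2(z-\bar x))\le W$ for all $\bar x\in X$ and $z\in[0,1]^n$.

Suppose that $T\ge1$ and $\omega(2T)^p\le1$. Since $0\le R(tv)\le2\omega$ for $|t|\le1$, we have $R(tv)\le2$ for $|t|\le T$. Therefore, for $z\in[0,1]^n$ and $|t|\le T/2$,

$$
0\le R(z-\bar x+tv)\le\tfrac12R(2(z-\bar x))+\tfrac12R(2tv)\le W.
$$

Markov's inequality, applied twice in $t$, gives $v^T\nabla^2g(z)v\le4p^4W/T^2$. We integrate this over $z$. If $0<\omega\le2^{-p}$, take $T=\omega^{-1/p}/2$, and if $\omega=0$, let $T\to\infty$. In both cases

$$
\|Ev\|^2\le(\operatorname{tr}E)\,v^TEv\le16p^4W(\operatorname{tr}E)\,\omega^{2/p},
$$

which is (2.3) with a constant of polynomial length. If $\omega>2^{-p}$, it suffices to take $\Lambda\ge2\max_{x,y\in X}\|C(x-y)\|$. □

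We use one $\Lambda$ for all $j$, with $\Lambda=1$ if $k=0$. Let $M$ be an integer matrix whose rows include those of the identity, of $A$ and of the $C_j$, and the vectors $l_j$. Repeated rows are allowed. Let $\Delta$ be an integer bound on the absolute values of its subdeterminants, for instance Hadamard's bound. Set

$$
\Gamma=4n\Delta\Lambda,\qquad \|w\|_M=\|Mw\|.
$$

Then $\|w\|\le\|w\|_M\le n\Delta\|w\|$. By (2.2),

$$
|\nabla g_j(x)^Tw|\le2\Lambda\|w\|_M\qquad(x\in X). \tag{2.4}
$$

If $M_0$ consists of $n$ linearly independent rows of $M$, Cramer's rule bounds the entries of $MM_0^{-1}$ by $\Delta$. Hence

$$
\|w\|_M\le\Delta\|M_0w\|_1. \tag{2.5}
$$

## 3. A proximity theorem

Let $D$ be a matrix each of whose rows is a row of $M$ or its negative. For real vectors $d$ and $r$, put

$$
K(d,r)=\{x\mid Dx\ge d,\ g_j(x)\le r_j,\ j=1,\dots,k\}.
$$

**THEOREM 3.1**

Let $0<\delta\le1$. Let $K=K(d,r)$ and $K'=K(d',r')$ be nonempty subsets of $X$, with $\|d-d'\|\le\delta$ and $\|r-r'\|\le\delta$. Let $\Phi(x)=\sum_a\phi_a(a^Tx)$, where $a$ ranges over the rows of $M$ and each $\phi_a:\mathbb R\to\mathbb R$ is convex. Obtain $\tilde\Phi$ from $\Phi$ by replacing some of the $\phi_a$, possibly none, by $\phi_a^\delta$. Then every minimizer $x'$ of $\tilde\Phi$ on $K'$ is within $\Gamma^7\delta^{1/P}$ of a minimizer of $\Phi$ on $K$.

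*Proof*

Let $x^*$ be a minimizer of $\Phi$ on $K$ that is nearest to $x'$ in the $\ell_1$ norm, and let $v=x'-x^*$.

*Decomposition.* Consider the cone of all $z$ such that $a^Tz\ge0$ whenever $a^Tv\ge0$, and $a^Tz\le0$ whenever $a^Tv\le0$, for the rows $a$ of $M$. It is pointed, so $v$ is a sum of at most $n$ vectors $v^h$ on its extreme rays.

Each $v^h$ is orthogonal to $n-1$ independent rows of $M$. Thus $Mv^h$ is proportional to a vector of subdeterminants of $M$, and its nonzero entries are at least $\|v^h\|_M/\Delta$ in absolute value.

Let $\tau_j$ be the largest $\|v^h\|_M$ among the terms with $C_jv^h\ne0$, or 0 if there is no such term. No cancellation occurs in $Mv=\sum_hMv^h$, so

$$
\tau_j/\Delta\le\|C_jv\|\le n\tau_j. \tag{3.2}
$$

*Choice of a threshold.* Given $\sigma>0$, call $j$ *flat* if $\tau_j\le\sigma/\Gamma$, and *curved* if $\tau_j\ge\Gamma^2\sigma^{1/p_j}$. Start with $\sigma=\Gamma\delta$. As long as some $j$ is neither flat nor curved, select it and replace $\sigma$ by $\Gamma\tau_j$.

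The selected indices satisfy $0<\tau_{j_1}<\tau_{j_2}<\cdots$. The term $v^h$ that defines $\tau_{j_i}$ therefore lies in $N_{j_1}\cap\dots\cap N_{j_{i-1}}$ but not in $N_{j_i}$. So the selected indices form a chain, and the process stops.

Selecting $j$ raises $\sigma$ to less than $\Gamma^3\sigma^{1/p_j}$. Since $p_j\ge2$, induction gives $\sigma\le\Gamma^6\delta^{1/(p_{j_1}\cdots p_{j_i})}$ after $i$ selections. At the end, every index is flat or curved, and

$$
\Gamma\delta\le\sigma\le\Gamma^6\delta^{1/P}.
$$

*The exchange.* Let $w$ be the sum of the terms with $\|v^h\|_M\le\sigma$, so that $\|w\|_M\le n\sigma$. Put

$$
u=(v-w)/2,\qquad y=x^*+u,\qquad y'=x'-u.
$$

Both $y$ and $y'$ lie coordinatewise between $x^*$ and $x'$, and so lie in $X$. Also, $x'-y=y'-x^*=v-u=u+w$. For each row $a$ of $M$, either $a^Tu=0$, or $a^Tu$ and $a^T(v-u)$ have the same sign and

$$
|a^T(v-u)|\ge|a^Tu|\ge\frac\sigma{2\Delta}\ge\delta. \tag{3.3}
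$$

We show that $y\in K$ and $y'\in K'$.

*Linear constraints.* Let $a$ be row $i$ of $D$. There is nothing to prove if $a^Tu=0$. If $a^Tu>0$, then $a^Ty\ge d_i$, and (3.3) gives $a^Ty'\ge a^Tx^*+\delta\ge d_i'$. The case $a^Tu<0$ is symmetric.

*Flat constraints.* Here $C_ju=0$, so (2.2) gives
$$g_j(y)=g_j(x^*)+l_j^Tu,\qquad g_j(y')=g_j(x')-l_j^Tu.$$
This settles the case $l_j^Tu=0$. If $l_j^Tu>0$, then $g_j(y')\le r_j'$. Moreover, by (2.2), (3.2) and (3.3),

$$
g_j(y)\le g_j(x')-l_j^T(v-u)+\Lambda\|C_jv\|\le r_j+\delta-\frac\sigma{2\Delta}+\Lambda n\tau_j\le r_j.
$$

The last step uses $\delta+\Lambda n\tau_j\le2n\Lambda\sigma/\Gamma=\sigma/(2\Delta)$. The case $l_j^Tu<0$ is symmetric.

*Curved constraints.* Let $\bar x=(x^*+x')/2$, so that $y=\bar x-w/2$ and $y'=\bar x+w/2$. By (2.3) and (3.2),

$$
g_j(\bar x)\le\frac{r_j+r_j'}2-\Big(\frac{\tau_j}{\Delta\Lambda}\Big)^{p_j}\le\min(r_j,r_j')+\frac\delta2-\Gamma\sigma.
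$$

By (2.4), moving from $\bar x$ to $y$ or $y'$ adds at most $\Lambda n\sigma$. Since $\delta/2+\Lambda n\sigma\le\Gamma\sigma$, both constraints hold.

*The objective.* Let $\tilde\phi_a$ be the term of $\tilde\Phi$ that corresponds to $\phi_a$. If $t'\ge t+\delta$, the right derivative of $\tilde\phi_a$ at $t'$ is at least that of $\phi_a$ at $t$. When $a^Tu>0$, we have $a^Ty'\ge a^Tx^*+\delta$ by (3.3). Integrating over intervals of length $a^Tu$ yields

$$
\phi_a(a^Ty)-\phi_a(a^Tx^*)\le\tilde\phi_a(a^Tx')-\tilde\phi_a(a^Ty').
$$

The same inequality holds by reflection when $a^Tu<0$, and trivially when $a^Tu=0$. Summing over $a$,

$$
\Phi(y)-\Phi(x^*)\le\tilde\Phi(x')-\tilde\Phi(y')\le0.
$$

Thus $y$ minimizes $\Phi$ on $K$. Since $\|x'-y\|_1=\|v\|_1-\|u\|_1$, the choice of $x^*$ forces $u=0$. Consequently $\|v\|=\|w\|\le n\sigma\le\Gamma^7\delta^{1/P}$. □

The exponent cannot be improved in general. For even $p_j$ with product $P$, the largest $y_k$ subject to $y_1^{p_1}\le r$ and $y_j^{p_j}\le y_{j-1}$ $(j\ge2)$ moves from 0 to $\delta^{1/P}$ as $r$ moves from 0 to $\delta$.

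## 4. The successive fixing algorithm

By theorem 3.1, it is enough to minimize $F^\delta$ for a small $\delta$. The grid is too fine to be listed, and the slopes of $F^\delta$ may differ by arbitrarily many orders of magnitude. We therefore work in stages, each of which determines the value of one row of $M$. The parameters are

$$
\delta=(\varepsilon/\Gamma^8)^P,\qquad \eta=\delta/\Gamma,\qquad \zeta=(\eta/\Lambda)^p,\qquad \rho=\zeta/(4n^2\Gamma).
$$

At stage $q$, we have linearly independent rows $a_1,\dots,a_q$ of $M$ and numbers $\beta_1,\dots,\beta_q$. Let $H_q=\{x\mid a_i^Tx=\beta_i,\ i\le q\}$. A row of $M$ is *free* if it is not in the span of $a_1,\dots,a_q$. The problem of the stage is

$$
(\mathrm{RP}_q)\qquad \min\{F^\delta(x)\mid x\in K_q\},
$$

where

$$
K_q=\{x\in H_q\mid Ax\ge b-q\delta e,\ \ g_j(x)\le q\delta\text{ for all }j\}.
$$

Since $n\delta\le1$, we have $K_q\subseteq X$.

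**ALGORITHM SFA**

**Step 0:** Set $q=0$.

**Step 1:** If $q=n$, let $\tilde x$ be the only point of $H_n$ and go to step 3. Otherwise call the Locate routine. If it returns a point $\tilde x$, go to step 3.

**Step 2:** The routine has returned a free row $a$ and a number $\tilde\beta$. Set $a_{q+1}=a$ and $\beta_{q+1}=\eta\lfloor\tilde\beta/\eta\rfloor$. Increase $q$ by one and go to step 1.

**Step 3:** Output a point of $\{x\mid Ax\ge b\}$ nearest to $\tilde x$ in the maximum norm.

The Locate routine uses two published results.

The first is the central-cut ellipsoid method [7, theorem 3.2.1]. Let $S\subseteq\mathbb R^d$ be closed, convex and contained in the ball of radius $R$ about the origin. Suppose that each rational query $\xi$, with a rational tolerance $\theta>0$, is answered by a rational $c$ with $\|c\|=1$ and $c^T(\xi'-\xi)\le\theta$ for all $\xi'\in S$. Then, after $O(d^2\log(R/\rho))$ queries, the method produces an ellipsoid of volume at most $\rho^d$ that contains $S$. Its own work and the lengths of its queries are polynomial in $d$ and $\log(R/\rho)$. For $d=1$, bisection serves.

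The second is Tardos's theorem [15]. A linear program with a rational constraint matrix can be solved in a number of operations polynomial in the encoding length of that matrix, whatever the costs and right-hand sides. These may be real numbers [4].

Complete $a_1,\dots,a_q$ to a basis with $d=n-q$ unit rows. The corresponding $d$ coordinates, denoted by $\xi$, parametrize $H_q$.

**LOCATE ROUTINE**

**Step 1:** Run the ellipsoid method in the coordinates $\xi$, with $R=n(B+1)$. At a query point $x\in H_q$, apply the first rule that fits.

(i) If $x$ violates $Ax\ge b-q\delta e$, record a most violated inequality. Let $c$ be its outer normal.

(ii) If $g_j(x)>q\delta$ for some $j$, record the *tangent cut* $g_j(x)+\nabla g_j(x)^T(z-x)\le q\delta$. Let $c=\nabla g_j(x)$.

(iii) Otherwise $x\in K_q$. For each $i$, evaluate $f_i$ at the ends of a grid cell containing $x_i$, and record the line through these two values. Let $c$ be the vector of slopes. If $c^Tz$ is constant on $H_q$, return $x$.

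Express $c$ in the coordinates $\xi$ and scale it to norm 1. Round its entries by binary search, to the precision required by the tolerance, and use it as the answer.

**Step 2:** Let $Q\subseteq H_q$ be the polytope given by the recorded inequalities and $\|z\|\le B+q\delta$. Let $G(z)=\sum_iG_i(z_i)$, where $G_i$ is the maximum of the lines recorded for $f_i$. Let $\gamma$ be the least value of $F^\delta$ at a query of type (iii). If there was no such query, take $G=0$ and $\gamma=0$. Put
$$S=\{z\in Q\mid G(z)\le\gamma\},$$
and compute a minimizer $z^0$ of $G$ on $Q$.

**Step 3:** Examine the free rows $a$ among the unit rows, the $l_j$ and the recorded rows of $A$. If one of them satisfies $|a^T(z-z^0)|<\eta$ for all $z\in S$, return $a$ and $\tilde\beta=a^Tz^0$.

**Step 4:** Find a tangent cut, recorded for some $g_j$ at some $x$, whose slack is less than $\zeta$ throughout $S$ and for which $C_j$ has a free row $a$. Return $a$ and $\tilde\beta=a^Tx$.

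## 5. Correctness and running time

The first lemma shows that a sublevel set of a separable function can be thin only for a reason that steps 3 and 4 detect.

**LEMMA 5.1**

Let $Q$ be a polytope in an affine space $H\subseteq\mathbb R^n$, given by inequalities $c^Tz\le c_0$ with $|c^Tw|\le2\Lambda\|w\|_M$ for all $w$. Let $G$ be separable and convex, and let $S=\{z\in Q\mid G(z)\le\gamma\}$ be nonempty. Assume that:

(a) every coordinate that is nonconstant on $H$ varies by at least $\zeta$ over $S$;

(b) every inequality whose left side is nonconstant on $H$ has slack at least $\zeta$ at some point of $S$.

Put $\rho'=\zeta/(16n^2\Lambda)$. Then there is a point $\bar z$ such that $\bar z+w\in S$ for all $w$ parallel to $H$ with $\|w\|_M\le\rho'$.

*Proof*

Let $z^0$ minimize $G$ on $Q$, and let $z^c$ be the centroid of $S$ in its affine hull. By the classical Minkowski–Radon inequality, a nonnegative affine function on $S$ has at $z^c$ at least $1/(n+1)$ of its maximum value. So every inequality in (b) has slack at least $\zeta/(n+1)$ at $z^c$.

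Let $z^{i,+}$ and $z^{i,-}$ maximize and minimize coordinate $i$ over $S$. With $\theta_1,\dots,\theta_n$ independent and uniform on $[0,1]$, consider

$$
z=\frac12z^c+\frac1{2n}\sum_{i=1}^n\big(\theta_iz^{i,+}+(1-\theta_i)z^{i,-}\big)\in S.
$$

Let coordinate $i$ be nonconstant on $H$. Given the other parameters, $z_i$ is uniform on an interval of length at least $\zeta/(2n)$. Thus $|z_i-z_i^0|<2\rho'$ has probability at most $8n\rho'/\zeta\le1/(2n)$. We may therefore fix $z$ so that $|z_i-z_i^0|\ge2\rho'$ for all these coordinates.

Put $\bar z=(z+z^0)/2$, and take $w$ as in the statement. Each inequality in (b) has slack at least $\zeta/(4(n+1))\ge2\Lambda\rho'$ at $\bar z$. Hence $\bar z\pm w\in Q$. Each coordinate of $\bar z\pm w$ lies between the corresponding coordinates of $z^0$ and $z$, so separability and convexity give

$$
G(\bar z+w)+G(\bar z-w)\le G(z)+G(z^0).
$$

As $G(\bar z-w)\ge G(z^0)$, we obtain $G(\bar z+w)\le G(z)\le\gamma$. □

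**LEMMA 5.2**

If $q<n$ and $K_q\ne\emptyset$, the Locate routine returns either an optimal solution of $(\mathrm{RP}_q)$, or a free row $a$ and a number $\tilde\beta$ with $|a^Tx^*-\tilde\beta|\le\eta$ for every optimal solution $x^*$ of $(\mathrm{RP}_q)$.

*Proof*

An inequality recorded in (i) or (ii) fails at $x\in H_q$ and holds on $K_q$. Its normal is therefore nonzero in the coordinates $\xi$. In (iii), $c$ is a subgradient of $F^\delta$ at $x$, so a point returned there is optimal.

Suppose that step 2 is reached. Since $K_q\subseteq Q$ and $G\le F^\delta$, the set $S$ contains every optimal solution. In particular, the output of step 3 is correct.

For step 4, let $x^*$ be optimal. Then $g_j(x^*)\le q\delta$, and the cut has slack less than $\zeta$ at $x^*$. Hence

$$
g_j(x^*)-g_j(x)-\nabla g_j(x)^T(x^*-x)<\zeta.
$$

By the gradient inequality at $x$, the left side of (2.3) for the pair $x,x^*$ is at most $\zeta/2$. Therefore $\|C_j(x^*-x)\|\le\Lambda\zeta^{1/p_j}\le\eta$, and the output is correct.

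It remains to show that step 3 or step 4 succeeds. Every $z\in S$ satisfies $c^T(z-x)\le0$ for each query $x$ and its unrounded normal $c$. This is clear for (i) and (ii). For (iii), it follows from

$$
F^\delta(x)+c^T(z-x)\le G(z)\le\gamma\le F^\delta(x).
$$

Although $S$ is defined only after the run, all answers were thus valid for it. So the image of $S$ in the coordinates $\xi$ has volume at most $\rho^d$.

Assume that neither step succeeds. Then each row examined in step 3 varies by at least $\eta\ge\zeta$ over $S$. This gives condition (a) of lemma 5.1, and condition (b) for the bounds and the recorded rows of $A$.

Consider a tangent cut for $g_j$ whose left side is nonconstant on $H_q$. If $C_j$ has a free row, (b) holds because step 4 failed. Otherwise, (2.2) shows that the left side equals $l_j^Tz$ plus a constant on $H_q$. Then $l_j$ is free, and (b) holds because step 3 failed.

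In view of (2.4), lemma 5.1 applies. By (2.5), changing each coordinate of $\xi$ by at most $\rho$ gives a displacement $w$ with $\|w\|_M\le n\Delta\rho=\rho'$. The image of $S$ therefore contains a cube of volume $(2\rho)^d$, a contradiction. □

**LEMMA 5.3**

At every stage $q$, the set $K_q$ is nonempty, and each optimal solution of $(\mathrm{RP}_q)$ is within $(q+1)\Gamma^7\delta^{1/P}$ of an optimal solution of (RP).

*Proof*

For $q=0$, apply theorem 3.1 with $\Phi=F$ and $\tilde\Phi=F^\delta$.

Assume the claim for $q$, and suppose that the routine returns a row $a$. Let $x^*$ be optimal for $(\mathrm{RP}_q)$. By lemma 5.2, $|\beta_{q+1}-a^Tx^*|\le2\eta\le\delta$.

Complete $a_1,\dots,a_q,a$ to a basis with unit rows. Choose $w$ orthogonal to all rows of this basis except $a$, with $a^Tw=\beta_{q+1}-a^Tx^*$. By (2.5), $\|w\|_M\le2\Delta\eta\le\delta$. Thus $x^*+w$ satisfies the linear constraints of $K_{q+1}$ and lies in $X$. By (2.4), $g_j(x^*+w)\le q\delta+4\Lambda\Delta\eta\le(q+1)\delta$. Hence $K_{q+1}\ne\emptyset$.

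Now apply theorem 3.1 with $\Phi=\tilde\Phi=F^\delta$, $K'=K_{q+1}$ and
$$K=K_q\cap\{x\mid a^Tx=a^Tx^*\},$$
writing each equation as two inequalities. Since $x^*\in K$, every minimizer on $K$ is optimal for $(\mathrm{RP}_q)$. The claim for $q+1$ follows. □

*Proof of theorem 1.1*

By lemmas 5.2 and 5.3, $\tilde x$ is within $(n+1)\Gamma^7\delta^{1/P}\le\varepsilon/2$ of an optimal solution of (RP). That solution satisfies $Ax\ge b$, so step 3 of SFA moves $\tilde x$ by at most $\varepsilon/2$. The output is $\varepsilon$-accurate.

There are at most $n$ calls to the routine. Each makes $O(n^2\log(nB/\rho))$ queries, with at most $2n$ evaluations per query. Since $\log(1/\rho)=O(pP\log(\Gamma/\varepsilon))$, the bound on evaluations follows.

Each $\beta_i$ is a multiple of $\eta$ of absolute value at most $n\Delta(B+1)+\eta$, and is found by binary search. So the equations of $H_q$, the query points and the recorded inequalities all have length polynomial in $L$, $P$ and $\log(1/\varepsilon)$, uniformly over the stages.

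Steps 2 to 4 of the routine require polynomially many minimizations of $G$, over $Q$ or over its intersection with one halfspace, each followed by a comparison with $\gamma$. As in [9], introduce one bounded variable for each linear segment of each $G_i$. This gives a linear program with duplicated columns, in which values of the $f_i$ affect only the number of segments, the costs and the right-hand sides. Its matrix has polynomial length, so Tardos's theorem applies. Step 3 of SFA is also a linear program of polynomial length. □

The rows of $A$ need not be listed. Apart from the bounds, the Locate routine uses only a most violated row at each query. Given a subroutine that finds such a row, step 3 of SFA is polynomial by the equivalence of separation and optimization [7, theorem 6.4.9]. In $L$, we may then replace the length of $(A,b)$ by a bound on the length of one inequality.

*Proof of theorem 1.2*

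Let $s\le1$ be a power of 2, to be chosen below. Bounding monomials gives an integer $\Theta\ge1$ of polynomial length, independent of $s$, with two properties on $[-B,B]^n$. Each $g_j$ is $\Theta$-Lipschitz, and

$$
\hat g_j(x)=\sum_h\psi_{jh}^s(c_h^Tx)-\Theta s
\quad\text{satisfies}\quad g_j-\Theta s\le\hat g_j\le g_j.
$$

The set $\hat K=\{x\mid Ax\ge b,\ \hat g_j(x)\le0\text{ for all }j\}$ is a nonempty polytope. The constraint $\hat g_j\le0$ amounts to one linear inequality for each choice, for every $h$, of a grid cell meeting the range of $c_h^Tx$ on $[-B,B]^n$. These inequalities become integral after multiplication by a common denominator, and have length polynomial in the input length and $\log(1/s)$. At any $x$, a most violated one is found by taking, for each $h$, the cell nearest to $c_h^Tx$.

Theorem 1.1 with $k=0$, in the form just noted, therefore yields $\hat x\in\hat K$ within $\varepsilon/2$ of a minimizer $x'$ of $F$ on $\hat K$.

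Since the constraints are polyhedral, there are multipliers $\lambda_j\ge0$ with $\lambda_j\hat g_j(x')=0$ such that $x'$ minimizes $F+\sum_j\lambda_j\hat g_j$ subject to $Ax\ge b$ [13, theorem 28.2].

Apply theorem 3.1 with no nonlinear constraints, $\delta=s$ and $K=K'=\{x\mid Ax\ge b\}$. Take for $M$ the rows of the identity and of $A$, together with the $c_h$. The corresponding constant $\Gamma_0$ has polynomial length and does not depend on $s$ or $\lambda$. We obtain a minimizer $x^*$ of $F+\sum_j\lambda_jg_j$ subject to $Ax\ge b$, with $\|x^*-x'\|\le\Gamma_0^7s$.

Put $r_j=g_j(x^*)$ if $\lambda_j>0$, and $r_j=\max(0,g_j(x^*))$ otherwise. As in Everett's argument [6], every $z$ with $Az\ge b$ and all $g_j(z)\le r_j$ satisfies

$$
F(z)\ge F(z)+\sum_j\lambda_j(g_j(z)-r_j)\ge F(x^*).
$$

So $x^*$ is optimal for the right-hand side $r$. Moreover, $|r_j|\le|g_j(x^*)-\hat g_j(x')|\le\Theta(\Gamma_0^7+1)s$. Choose the largest $s$ for which the last quantity is at most $\varepsilon/2$. Then $\|r\|\le\varepsilon$ and $\|\hat x-x^*\|\le\varepsilon$. □

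## 6. Lower bounds

For a binary string $\pi$ of length $|\pi|$, let $I_\pi$ be the closed interval with center $c_\pi$ and radius $8^{-|\pi|}$. The empty string has center 0, and

$$
c_{\pi0}=c_\pi-8^{-|\pi|}/4,\qquad c_{\pi1}=c_\pi+8^{-|\pi|}/4.
$$

Thus $I_{\pi0}$ and $I_{\pi1}$ are disjoint subintervals of $I_\pi$.

**LEMMA 6.1**

There are convex functions $f_\pi:\mathbb R\to\mathbb R$ such that $f_\pi(t)\ge f_\pi(c_\pi)+2^{-|\pi|}|t-c_\pi|$ for all $t$, and $f_{\pi'}=f_\pi$ outside $I_\pi$ whenever $\pi$ is a prefix of $\pi'$.

*Proof*

Put $\mu_0=0$, $\mu_{h+1}=\mu_h+\frac38 16^{-h}$ and $V_\pi(t)=\mu_{|\pi|}+2^{-|\pi|}|t-c_\pi|$. If $|\pi|=h$ and $\pi'$ extends $\pi$ by one bit, then

$$
V_{\pi'}(t)-V_\pi(t)=2^{-h}\Big(\tfrac38 8^{-h}+\tfrac12|t-c_{\pi'}|-|t-c_\pi|\Big).
$$

This is nonpositive outside $I_\pi$ and nonnegative on $I_{\pi'}$. Let $f_\pi$ be the maximum of the functions $V$ over all prefixes of $\pi$, including $\pi$ itself. The first sign condition gives the second assertion. The second sign condition gives $f_\pi=V_\pi$ on $I_\pi$, and $f_\pi\ge V_\pi$ holds everywhere. □

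Draw $\alpha^1,\dots,\alpha^\nu$ independently and uniformly from $\{0,1\}^N$, where $N\ge1$. Give a variable $u_i$ the cost $f_{\alpha^i\omega_i}$, and a variable $v_i$ the cost $f_{\alpha^i0}$. In *case 0*, all the bits $\omega_i$ are 0. In *case 1*, one uniformly chosen bit $\omega_i$ is 1 and the others are 0. At the minimizers of these costs, $\sum_i(u_i-v_i)$ equals 0 in case 0 and $\kappa=8^{-N}/2$ in case 1.

**LEMMA 6.2**

An algorithm that makes at most $T$ evaluations, and names the case correctly with probability at least $2/3$ in each case, has $T\ge\nu N/6$.

*Proof*

Run the algorithm in case 0, maintaining a revealed prefix $\pi^i$ of each $\alpha^i$. When the cost of $u_i$ or $v_i$ is queried at $t$, reveal further bits as long as $t\in I_{\pi^i}$ and $|\pi^i|<N$. By lemma 6.1, the answer, including derivatives, is then determined by the revealed bits. The unrevealed bits therefore remain uniform.

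Each new bit keeps $t$ in the interval with probability at most $1/2$. So at most $2T$ bits are revealed in expectation.

Call $i$ *exposed* if the cost of $u_i$ or $v_i$ is queried at a point of $I_{\alpha^i}$. All $N$ bits of an exposed index are revealed, so a uniformly chosen index is exposed with probability at most $2T/(\nu N)$. If $i$ is not exposed, setting $\omega_i=1$ leaves the run unchanged. Hence $2T/(\nu N)\ge1/3$. □

*Proof of theorem 1.3*

(a) Take variables $u_i,v_i,y_j\in[-1,1]$, with the constraints

$$
y_1^{p_1}\le\sum_{i=1}^\nu(u_i-v_i),\qquad y_j^{p_j}\le y_{j-1}\quad(j=2,\dots,k).
$$

Let $N$ be the largest integer with $8^{-N}/4\ge(4\varepsilon)^P$. For $\varepsilon\le1/64$, we have $N\ge1$ and $N=\Omega(P\log(1/\varepsilon))$. Use the costs above, and add the term $-\theta y_k$ with $\theta=2^{-N-1}\varepsilon^P$.

Compare an optimal solution with the feasible point at which $y=0$ and each $u_i,v_i$ minimizes its own cost. By lemma 6.1, the deviations of the optimal $u_i,v_i$ from these minimizers sum to at most $2^{N+1}\theta=\varepsilon^P$.

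Let $z=\sum_i(u_i-v_i)$ at the optimum. In case 0, $0\le z\le\varepsilon^P$. In case 1, $\kappa/2\le z\le1$. In both cases optimality gives $y_k=z^{1/P}$. So $y_k\le\varepsilon$ in case 0, and $y_k\ge4\varepsilon$ in case 1. An $\varepsilon$-accurate solution reveals the case, and lemma 6.2 gives the bound.

(b) Take $u,v\in[-1,1]$, $z\in[0,4]$ and $y\in[1,2]$, with the constraint

$$
\|(2(u-v),\,z-y)\|_2\le z+y,
$$

which is equivalent to $z\ge(u-v)^2/y$. Use the costs above with $\nu=1$ and any $N$, and add $\theta(z+\kappa^2y/4)$ with $\theta=2^{-N-4}$.

At an optimum, $z=(u-v)^2/y$. This expression is 4-Lipschitz in each of $u$ and $v$, and $4\theta<2^{-N-1}$. Hence $u$ and $v$ are exactly at the minimizers of their own costs.

In case 0, the optimal $y$ is 1. In case 1, $y$ minimizes $1/y+y/4$ on $[1,2]$, so it is 2. A point within $1/3$ of the optimum reveals the case. By lemma 6.2, this takes at least $N/6$ evaluations, and $N$ is arbitrary. □

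## 7. Concluding remarks

Accuracy in the solution space, at a cost independent of the separable objective, extends from linear constraints to convex polynomial constraints. The price is governed by the product of the degrees along a chain. By theorem 1.3(b), the guarantee does not extend to general second-order cone constraints.

Exact feasibility can be obtained when a rational point $x^\circ$ is known with $Ax^\circ\ge b$ and $g_j(x^\circ)\le-\mu$ for all $j$, where $0<\mu\le1$. Compute an $\varepsilon'$-accurate $\hat x$ with $\varepsilon'\le\varepsilon\mu/(4B\Gamma)$. By (2.4), $g_j(\hat x)\le\Gamma\varepsilon'$. With $t=\varepsilon/(4B)$, the point $(1-t)\hat x+tx^\circ$ is then feasible and within $\varepsilon$ of an optimal solution.

The objective may also contain a convex polynomial, or a nondecreasing convex function of one. Each such term is handled by one new bounded variable and one new constraint.

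We have not implemented the algorithm, and for linear constraints with small subdeterminants the method of [9, 10] remains the natural choice. The gap of order $n^3p$ between our upper and lower bounds on evaluations is left open. So is the question whether theorem 1.2 holds for all convex polynomial constraints.
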